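# Infinite Memory Capacity in the Generalized Sparse Hopfield Model: A Critical Dimension of Order $1/(\alpha-1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many freely placed unit-norm patterns the generalized sparse ($\alpha$-entmax) Hopfield model of Wu et al. can store, under their definition of storage. Dense softmax capacity is finite at every fixed dimension $d$ and inverse temperature $\beta$. We show that sparse capacity need not be. There is an absolute constant $C_0$ such that, for $1<\alpha\le2$, every $\beta>0$ and every $d\ge C_0/(\alpha-1)$, the model stores arbitrarily large pattern sets. Conversely, for $1<\alpha<2$ and $d<1+2/(\alpha-1)$ the capacity is finite. Large stored sets necessarily have small storage balls and slow retrieval. For $1<\alpha\le3/2$ and $d\ge C_0/(\alpha-1)$, we show that the capacity at local convergence rate $1-\eta$ is $\eta^{-\Theta((\alpha-1)^2d^2)}$ as $\eta\to0$. Our patterns are two interleaved lattices on a flat torus, and we analyze their energy landscape by the circle method.

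## 1 Introduction

This work studies the limits of memory capacity in the generalized sparse Hopfield model of Wu et al. (2024). That model replaces the softmax in the modern Hopfield update (Ramsauer et al., 2021) by $\alpha$-entmax. Its authors give a capacity lower bound, exponential in $d$, for random patterns on a sphere (their Lemma 3.4). The bound has the same form as the dense one.

Later work optimizes the placement of the patterns and arrives at sphere packing. Hu et al. (2024) identify the optimal capacity of dense and kernelized models with the size of a spherical code, under a well-separation condition. Santos et al. (2024) show that *exact* entmax storage is equivalent to a margin condition, which is also a packing constraint. Both capacities are finite for fixed $d$ and $\beta$.

The storage definition of Wu et al. imposes neither condition. It asks that a ball around each pattern be attracted to one fixed point inside that ball. We show that under this definition sparsity changes the answer qualitatively. The reason is that the entmax kernel narrows as patterns are added, even though $\beta$ stays fixed.

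**Contributions.** For freely placed unit-norm patterns, we prove the following.

- **Infinite capacity.** For $1<\alpha\le2$, any $\beta>0$ and $d\ge C_0/(\alpha-1)$, the capacity has no finite upper bound (Theorem 3.1).
- **A converse of the same order.** For $1<\alpha<2$ and $d<1+2/(\alpha-1)$, the capacity is at most polynomial in $\beta$ (Theorem 3.2). The dense model has finite capacity in every dimension (Proposition 3.3).
- **The cost in speed.** For $1<\alpha<2$, the capacity is at most polynomial in the local relaxation time. For $\alpha\le3/2$ and $d\ge C_0/(\alpha-1)$, we determine the degree up to an absolute factor (Theorem 3.4 and Corollary 3.5).

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. We set $t_+=\max\{t,0\}$, $e(t)=e^{2\pi it}$ and
$$\gamma:=1/(\alpha-1).$$
For $z\in\mathbb R^n$ we write $z=(z_1,z_\perp)$, and $e_1$ is the first basis vector. The constants $c,C>0$ may change from line to line. An *absolute* constant depends on no parameter.

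## 2 Background: Modern Hopfield Models

**Retrieval Dynamics.** Let $\xi_1,\dots,\xi_M\in\mathbb R^d$ be distinct unit vectors, with $M\ge2$. Patterns of common norm $m$ reduce to this case on replacing $\beta$ by $\beta m^2$. For $\alpha>1$ the update is
$$\mathcal T(x)=\sum_\mu p_\mu(x)\xi_\mu,\qquad p_\mu(x)=\big((\alpha-1)\beta\langle\xi_\mu,x\rangle-\tau(x)\big)_+^{\gamma},$$
where $\tau(x)$ makes the weights sum to one (Peters et al., 2019). For $\alpha=1$ the weights are the softmax of $\beta\langle\xi_\mu,x\rangle$.

The patterns have equal norms, so for $\alpha>1$ we may write
$$p_\mu(x)=A\big(h(x)^2-|\xi_\mu-x|^2\big)_+^\gamma,\qquad A:=\big(\beta/(2\gamma)\big)^\gamma. \tag{2.1}$$
The *bandwidth* $h(x)>0$ is again determined by normalization. This form appears in Santos et al. (2026). We call a pattern *active* at $x$ if its weight is positive.

**Energy Function.** The map $\mathcal T$ is the gradient of the convex function
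$$\Psi^\star(x)=\max_{p}\Big\{\sum_\mu p_\mu\langle\xi_\mu,x\rangle+\sum_\mu\frac{p_\mu-p_\mu^\alpha}{\beta\alpha(\alpha-1)}\Big\},$$
where $p$ ranges over probability vectors. The energy $\mathcal H(x)=\frac12|x|^2-\Psi^\star(x)$ is bounded below. Convexity gives $\mathcal H(\mathcal Tx)\le\mathcal H(x)-\frac12|\mathcal Tx-x|^2$. Hence every limit point of an orbit is a fixed point.

**Definition 2.1** (Storage; Wu et al., 2024, Definition 3.2). Let $R=\frac12\min_{\mu\ne\nu}|\xi_\mu-\xi_\nu|$. Let $S_\mu$ be the open ball of radius $R$ about $\xi_\mu$, so that these balls are disjoint. The pattern set is *stored* if each $S_\mu$ contains a fixed point $x_\mu$ to which every orbit started in $S_\mu$ converges.

We write $\mathrm{Cap}(\alpha,\beta,d)$ for the supremum of the sizes of stored sets, taken to be $1$ if there is none.

For $1<\alpha<2$ the map $\mathcal T$ is $C^1$. A stored set has *gap* $\eta\in(0,1]$ if $\|D\mathcal T(x_\mu)\|\le1-\eta$ for all $\mu$. Since $D\mathcal T$ is symmetric and positive semidefinite, $1/\eta$ bounds the local relaxation time. We write $\mathrm{Cap}_\eta$ for the capacity restricted to such sets.

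## 3 Fundamental Limits of Memory Capacity

### 3.1 The Critical Dimension

Our main result says that the capacity can be infinite at any temperature.

**Theorem 3.1** (Infinite Capacity). There is an absolute constant $C_0$ such that $\mathrm{Cap}(\alpha,\beta,d)=\infty$ whenever $1<\alpha\le2$, $\beta>0$ and $d\ge C_0/(\alpha-1)$.

*Proof.* See Section 4 and Appendices B.1–B.4. ∎

This covers the range $(\alpha-1)\beta<1/2$, where the margin condition of Santos et al. (2024) excludes exact storage of even two patterns. The dimension requirement has the right order.

**Theorem 3.2** (Finite Capacity). Let $1<\alpha<2$, $\beta>0$ and $2\le d<1+2/(\alpha-1)$. Then, with $C=C(\alpha,d)$,
$$\mathrm{Cap}(\alpha,\beta,d)\le C\,(1+\beta)^{\frac{d-1}{1-(\alpha-1)(d-1)/2}}.$$

*Proof.* See Appendix B.5. ∎

**Proposition 3.3** (Dense Model). For all $d$ and $\beta>0$, we have $\mathrm{Cap}(1,\beta,d)\le(1+2\beta e^{4\beta})^d$.

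*Proof.* See Appendix B.5. ∎

The following heuristic explains the threshold. Place patterns at spacing $\varepsilon$ on an $n$-dimensional surface in the sphere. Normalization in (2.1) gives $(h/\varepsilon)^nh^{2\gamma}\approx1$. Averaging over a curved patch of radius $h$ moves the fixed points inward by about $h^2$. This displacement is much smaller than $\varepsilon$ exactly when $n>2\gamma$.

### 3.2 Capacity and Retrieval Speed

**Theorem 3.4** (Trade-Off). Let $1<\alpha<2$ and $\beta>0$. Put $\sigma_\alpha=\max\{2(\alpha-1),\frac{\alpha-1}{2-\alpha}\}$.

(a) For $d\ge2$ and $0<\eta\le1$, with $C=C(\alpha,d)$,
$$\mathrm{Cap}_\eta(\alpha,\beta,d)\le C(1+\beta)^{(d-1)/2}\,\eta^{-\sigma_\alpha(d+1)\left(1+(\alpha-1)(d-1)/2\right)}.$$

(b) For $d\ge C_0/(\alpha-1)$ and all sufficiently small $\eta$, with $c=c(\alpha,\beta,d)$,
$$\mathrm{Cap}_\eta(\alpha,\beta,d)\ge c\,\eta^{-(\alpha-1)^2\lfloor d/2\rfloor^2/4}.$$

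*Proof.* See Appendix B.6 for (a) and Section 4 for (b). ∎

We take $C_0\ge61$. Comparing the two exponents then gives the following.

**Corollary 3.5.** For $1<\alpha\le3/2$, $\beta>0$ and $d\ge C_0/(\alpha-1)$,
$$\frac{(\alpha-1)^2d^2}{20}\le\liminf_{\eta\to0}\frac{\log\mathrm{Cap}_\eta}{\log(1/\eta)}\le\limsup_{\eta\to0}\frac{\log\mathrm{Cap}_\eta}{\log(1/\eta)}\le2(\alpha-1)^2d^2.$$

For fixed $\eta$, part (a) recovers the spherical-code exponent $(d-1)/2$ in $\beta$, with no separation hypothesis. The packing picture therefore gives the right upper bound for fast retrieval, although it fails for storage itself.

## 4 The Twin-Lattice Construction

A fine lattice on a torus has an almost flat energy landscape. However, squared distances between lattice points are integers, and this creates a narrow well at each lattice point. Such a well is much narrower than the lattice spacing, so we cannot use it to attract a ball of half that spacing. We therefore add a second copy of the lattice, displaced by a few well widths. This reduces $R$ to the scale of the wells and leaves a double-well problem.

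Fix $\gamma\ge1$ and an integer $n\ge30\gamma$. Let $J\to\infty$ through the integers satisfying $m!\mid J$ and $(m+1)!\le J<(m+2)!$ for some $m\ge1$. Every positive integer eventually divides $J$, and consecutive values of $J$ have bounded ratio. For an integer $L=L(J)$, put
$$r=\sqrt J,\quad \ell=\frac{\sqrt n}{4\pi r},\quad t_*=\frac{\gamma+2}{4},\quad \varepsilon=\frac{2\pi}{L},\quad \chi(v)=\frac{2(1-\cos\varepsilon v)}{\varepsilon^2}.$$
Constants in asymptotic statements about $J$ may depend on $\gamma$, $n$ and $\beta$.

### 4.1 The Well at a Lattice Point

For $z,\lambda\in\mathbb R^n$ and $s\in\mathbb R$, set $\rho_j=1+\lambda_j/J$ and
$$g(u)=J+s-\sum_{j=1}^n\rho_j\chi(u_j-\ell z_j),\qquad \Lambda_f(z,\lambda,s)=\sum_{u\in(\mathbb Z/L\mathbb Z)^n}f(g(u)).$$
The relevant kernel is $f_0(t)=t_+^{\gamma+1}/\Gamma(\gamma+2)$.

For a reduced fraction $p/q$, let $G(p/q)=q^{-1}\sum_{u\bmod q}e(-pu^2/q)$. Let $X$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Define
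$$Q(x)=\operatorname{Re}\sum_{\omega\in\mathbb Q_{>0}}G(\omega)^n\,e\big((\omega-1)t_*\big)\,\omega^{-\gamma-2}e^{i\omega x},\qquad U_n(z)=\mathbb E\,Q(\langle z,X\rangle).$$

**Lemma 4.1** (Lattice Sum). Suppose $\varepsilon\le r^{-5}$, and fix $K>0$. There is $K_0=K_0(n,\gamma)>0$ such that, uniformly for $|z|\le K$, $|\lambda|_\infty\le r^{-3}$ and $|s-t_*|\le1/r$,
$$r^{2-n}\nabla_z^2\Lambda_{f_0}=K_0\nabla^2U_n(z)+o(1),\qquad r^{2-n}\nabla_{(\lambda,s)}\nabla_z\Lambda_{f_0}=O(1).$$

*Proof.* See Appendix B.1. ∎

When $\gamma=1$, second derivatives of $\Lambda_{f_0}$ are meant almost everywhere. Its gradient is Lipschitz, so bounds on them still give Lipschitz bounds on convex domains.

In high dimension the well has a simpler form:
$$U(z)=\sum_{m\ge1}m^{-\gamma-2}\cos\big(2\pi(m-1)t_*\big)\,e^{-m^2|z|^2/2}.$$

**Lemma 4.2** (Gaussian Profile). The functions $U$ and $U_n$ are $C^2$, and $\|\nabla^2U\|$ is bounded by an absolute constant. Moreover $\sup_z\|\nabla^2U_n(z)-\nabla^2U(z)\|\to0$ as $n/\gamma\to\infty$, uniformly in $\gamma\ge1$.

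*Proof.* See Appendix B.2. ∎

### 4.2 Two Wells

**Lemma 4.3** (Double Well). There are absolute constants $a\ge2$, $b\in(0,1)$ and $c_0>0$ with the following property. For every $\gamma\ge1$, consider
$$V(z)=\nabla U(z-ae_1)+\nabla U(z+ae_1)\quad\text{on}\quad Z=\{|z_1|\le3a,\ |z_\perp|\le2a\}.$$

1. There is a function $\bar w\ge c_0$ with $V_j(z)=-\bar w(z)z_j$ for all $j\ge2$. Also $V_1(z)\le-c_0z_1$ when $z_1\ge2a$.
2. The function $v(x)=V_1(xe_1)$ satisfies $v(x)\ge c_0x$ on $[0,a-b]$, $v'(x)\le-c_0$ on $[a-b,a+b]$, and $v(x)\le-c_0x$ on $[a+b,3a]$.

*Proof.* See Appendix B.3. ∎

By Lemma 4.2, we can fix an absolute $C_1\ge30$ such that $\|\nabla^2U_n-\nabla^2U\|\le c_0/16$ whenever $n\ge C_1\gamma$.

### 4.3 The Memory Patterns

Define $\varepsilon_*>0$ by
$$A\,(\varepsilon_*^2/n)^\gamma\sum_{u\in\mathbb Z^n\pm\ell ae_1}(J+t_*-|u|^2)_+^\gamma=1, \tag{4.1}$$
where the sum runs over both translates. Take $L=\lceil2\pi/\varepsilon_*\rceil$. The sum in (4.1) is of order $r^{n+2\gamma}$. Hence $\varepsilon\asymp r^{-1-n/(2\gamma)}$, and $\varepsilon\le r^{-5}$ for large $J$. The patterns are
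$$\xi_u=n^{-1/2}\big(e^{i\varepsilon u_1},\dots,e^{i\varepsilon u_n}\big)\in\mathbb C^n\cong\mathbb R^{2n},\qquad u\in(\mathbb Z/L\mathbb Z)^n\pm\ell ae_1.$$

**Proposition 4.4.** Let $\gamma\ge1$, $n\ge C_1\gamma$ and $\beta>0$. For all large $J$, this set of $M=2L^n\asymp r^{n(1+n/(2\gamma))}$ patterns is stored. If $\gamma>1$, it has gap $cr^{-2\gamma}$.

*Proof.* See Appendix B.4. ∎

To deduce Theorem 3.1, take $C_0=2C_1+1$ and $n=\lfloor d/2\rfloor$. If $d$ is odd, pad the patterns with a zero coordinate, which $\mathcal T$ ignores. For Theorem 3.4(b), take the largest admissible $J$ with $cr^{-2\gamma}\ge\eta$. Then $r\asymp\eta^{-1/(2\gamma)}$, so $M\ge c'\eta^{-n^2/(4\gamma^2)}$.

## 5 Conclusion

For freely placed unit-norm patterns and $1<\alpha<2$, the capacity of the generalized sparse Hopfield model becomes infinite at a dimension of order $1/(\alpha-1)$, whatever the temperature. The dense model has no such transition. In this range of $\alpha$, a finite upper bound valid in all dimensions needs a further requirement, and a bound on the relaxation time is enough.

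## References

- B. Hoover, Z. Shi, K. Balasubramanian, D. Krotov, P. Ram. Dense associative memory with Epanechnikov energy. NeurIPS 2025. arXiv:2506.10801.
- J. Y.-C. Hu, D. Wu, H. Liu. Provably optimal memory capacity for modern Hopfield models. NeurIPS 2024. arXiv:2410.23126.
- J. Y.-C. Hu, D. Yang, D. Wu, C. Xu, B.-Y. Chen, H. Liu. On sparse modern Hopfield model. NeurIPS 2023. arXiv:2309.12673.
- N. Kashyap, M. Krishnapur. How many modes can a mixture of Gaussians with uniformly bounded means have? 2020. arXiv:2005.01580.
- C. Lucibello, M. Mézard. Exponential capacity of dense associative memories. *Physical Review Letters*, 2024.
- B. Peters, V. Niculae, A. F. T. Martins. Sparse sequence-to-sequence models. ACL 2019.
- H. Ramsauer et al. Hopfield networks is all you need. ICLR 2021. arXiv:2008.02217.
- S. Santos, N. Gonçalves, D. McNamee, M. Treviso, A. F. T. Martins. Sparse attention as compact kernel regression. 2026. arXiv:2601.22766.
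- S. Santos, V. Niculae, D. McNamee, A. F. T. Martins. Sparse and structured Hopfield networks. ICML 2024. arXiv:2402.13725.
- R. C. Vaughan. *The Hardy–Littlewood Method*. Cambridge, 1997.
- D. Wu, J. Y.-C. Hu, W. Li, B.-Y. Chen, H. Liu. STanHop: Sparse tandem Hopfield model for memory-enhanced time series prediction. ICLR 2024. arXiv:2312.17346.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 1983.
- A. Zygmund. *Trigonometric Series*, Vol. I. Cambridge, 1959.

---

# Supplementary Material

## A Related Works and Limitations

**Capacity of Modern Hopfield Models.** Ramsauer et al. (2021), Hu et al. (2023) and Wu et al. (2024) give exponential lower bounds for random patterns through a separation condition. Lucibello and Mézard (2024) study random patterns in the dense model by statistical mechanics. The closest works on optimal placement are Hu et al. (2024) and Santos et al. (2024). Their bounds concern well-separated and exactly stored sets respectively, so they do not apply to our construction. Our upper bounds assume neither property.

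**Compact Kernels and Modes.** The adaptive-bandwidth view (2.1) is due to Santos et al. (2026). Hoover et al. (2025) study the Epanechnikov kernel at fixed bandwidth and its additional local minima. Kashyap and Krishnapur (2020) obtain many modes of a Gaussian mixture from equally spaced centers closer together than the bandwidth. Our use of a fine lattice is in the same spirit.

**Techniques.** The dissection in Appendix B.1 is the classical circle method (Vaughan, 1997). The positivity in Appendix B.3 comes from the classical theorem on cosine series with convex coefficients (Zygmund, 1959, Chapter V). Counting critical points by local polynomial approximation, as in Appendix B.6, is Yomdin's (1983) idea.

### A.1 Limitations

Our patterns are designed, so we make no claim about random patterns. Their storage radius tends to zero polynomially in $M$; some such decay is forced by volume. We do not exclude spurious attractors outside the storage balls.

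We have not computed $C_0$, and the exact critical dimension remains open. The sparse upper bounds exclude $\alpha=2$, and none of our results treats $\alpha>2$. For $3/2<\alpha<2$, the two exponents in Theorem 3.4 match only up to a factor depending on $\alpha$.

## B Proofs of Main Text

### B.1 Lemma 4.1

*We first treat smooth kernels by the circle method, and then remove the smoothing.*

Let $f$ be smooth. Assume that it is either compactly supported, or equal to $0$ on $(-\infty,0]$ and to $f_0$ on $[1,\infty)$. Put $\hat f(\zeta)=\int f(t)e^{-\zeta t}dt$.

We have $\hat f_0(\zeta)=\zeta^{-\gamma-2}$, and in the second case $f-f_0$ has compact support. Together with repeated integration by parts, this shows that $\hat f$ extends continuously to $\{0\le\operatorname{Re}\zeta\le1\}\setminus\{0\}$, where
$$|\hat f(\zeta)|\le C_m|\zeta|^{-\gamma-2}(1+|\zeta|)^{-m}\quad\text{for every }m.$$

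Let $D$ be a partial derivative in $(z,\lambda,s)$ of order at most two. If $f$ is not compactly supported, assume that $D$ involves $z$. We claim that $r^{2-n}D\Lambda_f=O(1)$. We also claim that if $D$ involves neither $\lambda$ nor $s$, then uniformly
$$r^{2-n}D\Lambda_f\longrightarrow K_n\sum_{\omega\in\mathbb Q}G(\omega)^n\hat f(2\pi i\omega)\,e(\omega t_*)\,D\,\mathbb E\,e^{i\omega\langle z,X\rangle}. \tag{B.1}$$
Here $K_n$ is half the area of the unit sphere in $\mathbb R^n$. The term $\omega=0$ is omitted unless $D$ is the identity.

**Step 1: Factorization.** With $\zeta=r^{-2}+2\pi i\omega$, Fourier inversion gives
$$\Lambda_f=\int_{\mathbb R}e^{\zeta(J+s)}\hat f(\zeta)\prod_{j=1}^n\Theta_j\,d\omega,\qquad \Theta_j=\sum_{u\in\mathbb Z/L\mathbb Z}e^{-\zeta\rho_j\chi(u-\ell z_j)}.$$
For $|v|\le L/2$ we have
$$\tfrac4{\pi^2}v^2\le\chi(v)\le v^2,\qquad |\chi(v)-v^2|\le\varepsilon^2v^4,\qquad |\chi'|\le2\sqrt\chi,\qquad |\chi^{(m)}|\le2\varepsilon^{m-2}\quad(m\ge2).$$
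Consequently, every derivative of $\Theta_j$ in $(z_j,\lambda_j)$ of order at most three is $O(r(1+|\zeta|)^3)$.

Put $\vartheta(y)=\sum_{u\in\mathbb Z}e^{-\zeta(u-y)^2}$. Since $|\rho_j-1|\le r^{-5}$ and $\varepsilon\le r^{-5}$, termwise comparison gives
$$|\Theta_j-\vartheta(\ell z_j)|\le C(1+|\zeta|)r^{-2}. \tag{B.2}$$

**Step 2: Dissection.** By Dirichlet's theorem, write $\omega=p/q+\theta/r^2$ with $p/q$ reduced, $q\le r$ and $|\theta|\le r/q$. Choose $q$ minimal, and put $\zeta_0=1+2\pi i\theta$. Expand $e(-pu^2/q)$ in characters modulo $q$ and apply Poisson summation:
$$\vartheta(y)=r\sqrt{\frac{\pi}{\zeta_0}}\sum_{m\in\mathbb Z}G_m\,e\Big(\frac{py^2-my}{q}\Big)\exp\Big(-\frac{\pi^2r^2(2py-m)^2}{q^2\zeta_0}\Big). \tag{B.3}$$
Here $G_m=q^{-1}\sum_{u\bmod q}e((mu-pu^2)/q)$. The standard Gauss sum bound gives $|G_m|\le\sqrt{2/q}$.

Since $\operatorname{Re}(1/\zeta_0)\ge q^2/(41r^2)$, the absolute values of the exponentials in (B.3) have bounded sum. Thus
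$$|\Theta_j|\le C(1+|\zeta|)B,\qquad B:=r(q|\zeta_0|)^{-1/2}\ge c.$$
At most two factors $\Theta_j$ are differentiated by $D$. So the differentiated integrand is at most $C|\zeta|^{-\gamma-2}r^2B^{n-2}$.

If $p\ne0$, then $|\omega|\ge|p|/(2q)$. After multiplication by $r^{2-n}$ and the substitution $d\omega=d\theta/r^2$, the integrand is at most
$$C(q/|p|)^{\gamma+2}(q|\zeta_0|)^{-(n-2)/2}.$$
This bound is independent of $r$. It is integrable in $\theta$ and summable over $p/q$, because $n>2\gamma+8$.

**Step 3: The arc at zero.** If $f$ has compact support, then $\hat f$ is bounded, and $C|\zeta_0|^{-(n-2)/2}$ dominates this arc as well. Otherwise we show that the arc is negligible.

For $r^{-3/2}\le|\omega|\le r^{-1}$ we have $B\le Cr^{3/4}$. The normalized contribution of this range is $O(r^{-n/4+3\gamma/2+11/2})=o(1)$.

For $|\omega|\le r^{-3/2}$, consider the $L$-periodic function $v\mapsto e^{-\zeta\rho_j\chi(v)}$. By the bounds on $\chi$, its $m$-th derivative has $L^1$ norm $O_m(r^{1-m/2})$ over a period. The same holds for its $\lambda_j$-derivative. By Poisson summation, the nonconstant Fourier coefficients of $\Theta_j$ as a function of $\ell z_j$ are therefore $O_m(r^{1-m/2}|k|^{-m})$ at frequency $k$.

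It follows that any derivative of $\Theta_j$ involving $z_j$ decays faster than every power of $r$. All other factors are polynomially bounded. This proves the boundedness claim.

**Step 4: The limit.** Fix $\omega_0=p/q$ and $\theta$. For large $r$, the point $\omega_0+\theta/r^2$ is assigned to $\omega_0$ in Step 2. Only $m=0$ survives in (B.3), so (B.2) gives
$$r^{-1}\Theta_j\to G(\omega_0)\int_{\mathbb R}e^{-\zeta_0v^2+i\sqrt n\,\omega_0z_jv}\,dv$$
uniformly. The third $z_j$-derivative of the left side is bounded, so its first two derivatives converge too. Eventually $q\mid J$, and therefore $e^{\zeta(J+s)}\to e(\omega_0t_*)e^{\zeta_0}$.

Polar coordinates and Laplace inversion give
$$\int_{\mathbb R}e^{\zeta_0}\int_{\mathbb R^n}e^{-\zeta_0|v|^2+i\sqrt n\,\omega_0\langle z,v\rangle}\,dv\,d\theta=K_n\,\mathbb E\,e^{i\omega_0\langle z,X\rangle}.$$
Dominated convergence now proves (B.1).

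**Step 5: Removing the smoothing.** For small $\delta>0$, use a smooth cutoff at scale $\delta$ to write $f_0=f_\delta+k_\delta$. Here $f_\delta$ is smooth as above, $k_\delta$ is supported in $[0,\delta]$, and $|k_\delta'|+|k_\delta''|\le C\delta^{\gamma-1}$. Choose a smooth $b_\delta$ with $\mathbf 1_{[0,\delta]}\le b_\delta\le\mathbf 1_{[-\delta,2\delta]}$.

For $k\in\{k_\delta,b_\delta\}$, Poisson summation in each class of $\mathbb Q/\mathbb Z$ gives
$$\sum_{\omega\in\mathbb Q}G(\omega)^n\hat k(2\pi i\omega)e(\omega t)=\sum_{j\in\mathbb Z}\mathfrak S(j)\,k(t-j), \tag{B.4}$$
where $\mathfrak S(j)=\sum_{\omega\in\mathbb Q/\mathbb Z}G(\omega)^ne(\omega j)$ is bounded. Put
$$\pi_\delta=\sup_{|z|\le K}\Pr\Big[\operatorname{dist}\big(t_*+\tfrac1{2\pi}\langle z,X\rangle,\ \mathbb Z\big)\le2\delta\Big].$$

We have $\delta^{\gamma-1}\pi_\delta\to0$ as $\delta\to0$. This is immediate for $\gamma>1$. For $\gamma=1$ we have $t_*=3/4$. When $\delta<1/16$ the event is then empty for $|z|\le c$, while for $c\le|z|\le K$ the variable $\langle z,X\rangle$ has bounded density. So $\pi_\delta=O(\delta)$ in this case.

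Where $0\le g\le\delta$, the first two derivatives of $g$ in $(z,\lambda,s)$ are $O(1)$. So every second derivative of $r^{2-n}\Lambda_{k_\delta}$ is at most $C\delta^{\gamma-1}r^{2-n}\Lambda_{b_\delta}$. By (B.1) and (B.4), this has limit superior at most $C\delta^{\gamma-1}\pi_\delta$.

Now evaluate (B.4) for $k_\delta$ at $t=t_*+\langle z,X\rangle/(2\pi)$ and take the expectation. Its $z$-Hessian is also at most $C\delta^{\gamma-1}\pi_\delta$. Finally, $\hat f_0(2\pi i\omega)=(2\pi\omega)^{-\gamma-2}e(-t_*)$ for $\omega>0$, and negative $\omega$ contribute the complex conjugates.

Letting $J\to\infty$ and then $\delta\to0$ proves the lemma, with $K_0=2(2\pi)^{-\gamma-2}K_n$. ∎

### B.2 Lemma 4.2

*We discard the non-integer frequencies, and then replace the sphere by a Gaussian.* All constants here are absolute.

Let $Q_\infty$ be the part of $Q$ with integer $\omega$. For a standard Gaussian vector $Y$ we have $U(z)=\mathbb E\,Q_\infty(\langle z,Y\rangle)$. With $x'=x+2\pi t_*$,
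$$Q_\infty''(x)=\cos\frac{\pi\gamma}2\sum_{m\ge1}\frac{\cos mx'}{m^\gamma}+\sin\frac{\pi\gamma}2\sum_{m\ge1}\frac{\sin mx'}{m^\gamma}. \tag{B.5}$$

The first term vanishes for $\gamma=1$. For $\gamma>1$ it is at most $|\cos(\pi\gamma/2)|\sum m^{-\gamma}\le C$. The second is bounded by Abel summation, because the partial sums of $\sum\sin(mx')/m$ are uniformly bounded. Hence $|Q_\infty''|\le C$.

Write $Q$ as half of the conjugate-symmetric sum over all $\omega\ne0$. Consider one class $\omega_0+\mathbb Z$, with $\omega_0=p/q\in(0,1)$. After factoring out $G(\omega_0)^ne^{i\omega_0x'}$, its second derivative has the same phases as the integer class. Its coefficient magnitudes are $|j+\omega_0|^{-\gamma}$ in place of $|j|^{-\gamma}$. By telescoping,
$$\omega_0^{-\gamma}+\sum_{j\ne0}\big||j+\omega_0|^{-\gamma}-|j|^{-\gamma}\big|\le1+2q^\gamma.$$
Since $G(1/2)=0$, and $q\le(q/2)^3$ for $q\ge3$, we obtain
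$$\|Q''-Q_\infty''\|_\infty\le C\sum_{q\ge3}q^{\gamma+1}(2/q)^{n/2}\le C\sum_{q\ge3}(2/q)^{n/2-6\gamma}.$$
This tends to zero as $n/\gamma\to\infty$.

Both $Q''$ and $Q_\infty''$ are continuous, except when $\gamma=1$ and $x'\in2\pi\mathbb Z$. That exceptional set is countable and excludes $x=0$. So $U_n$ and $U$ are $C^2$, and for a unit vector $y$,
$$y^{\mathsf T}\nabla^2U_n(z)\,y=\mathbb E\big[Q''(\langle z,X\rangle)\langle y,X\rangle^2\big].$$
The analogous formula for $U$ bounds $\|\nabla^2U\|$.

These expectations involve only a two-dimensional marginal. The marginal density of $X$ is proportional to $(1-|x|^2/n)_+^{(n-4)/2}$. By dominated convergence, it tends to the Gaussian density in $L^1((1+|x|^2)dx)$. This gives the stated convergence, uniformly in $z$ and $y$. ∎

### B.3 Lemma 4.3

*We show that one well attracts at every distance, and then separate the two wells sufficiently.* All constants here are absolute.

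We have $\nabla U(z)=-w(|z|^2/2)z$, where for $\sigma>0$
$$w(\sigma)=\sum_{m\ge1}\phi(m)\cos\big(2\pi(m-1)t_*\big),\qquad \phi(m)=m^{-\gamma}e^{-m^2\sigma}.$$
The function $\phi$ decreases to zero. It is convex, because
$$\phi''/\phi=(\gamma/m+2m\sigma)^2+\gamma/m^2-2\sigma\ge4\gamma\sigma-2\sigma>0.$$
Two summations by parts express $\frac12\phi(1)+\sum_{j\ge1}\phi(j+1)\cos j\theta$ as a nonnegative combination of Fejér kernels. Therefore
$$w(\sigma)\ge\tfrac12e^{-\sigma}. \tag{B.6}$$

On $Z$ we have $|z\pm ae_1|^2/2\le10a^2$. So for any fixed $a$, part 1 follows from (B.6).

For part 2, put $\psi(x)=xw(x^2/2)$. This function is odd, and $v(x)=\psi(a-x)-\psi(a+x)$. We need three facts about it.

- By (B.6), $\psi(x)\ge\frac x2e^{-x^2/2}$ for $x\ge0$.
- For $x\ge x_0$ the term $m=1$ dominates. Thus $\psi(x)\le2xe^{-x^2/2}$ and $-2x^2e^{-x^2/2}\le\psi'(x)\le-e^{-x^2/2}$.
- There is $b\in(0,1)$ with $\psi'\ge1/4$ on $[-b,b]$.

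For the third fact, note that $\psi'(x)=-\mathbb E[Q_\infty''(xY_1)Y_1^2]$, and that $\psi'(0)\ge1/2$ by (B.6). Since $|Q''_\infty|\le C$, it suffices to show that the functions $Q_\infty''$ are equicontinuous at $0$ over $\gamma\ge1$.

For $\gamma\ge3/2$, the tails in (B.5) are dominated by those of $\sum m^{-3/2}$. For $1\le\gamma\le3/2$, we have $t_*\in[3/4,7/8]$. Then $x'$ stays away from $2\pi\mathbb Z$ for small $x$, and Abel summation bounds the tail beyond $m$ by $C/m$. This proves equicontinuity.

Now choose $a\ge\max\{2,x_0+1\}$ with $(8a/b)e^{-2a}\le1/2$ and $18a^2e^{-a^2/2}\le1/8$. The three facts give the following estimates.

- On $[0,1]$: $v(0)=0$ and $v'(x)=-\psi'(a-x)-\psi'(a+x)\ge e^{-a^2/2}$.
- On $[1,a-b]$: $\psi(a+x)/\psi(a-x)\le(8a/b)e^{-2ax}\le1/2$, so $v\ge(b/4)e^{-a^2/2}$.
- On $[a-b,a+b]$: $v'\le-1/4+18a^2e^{-a^2/2}\le-1/8$.
- On $[a+b,3a]$: $v(x)\le-\psi(x-a)\le-(b/2)e^{-2a^2}$.

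A sufficiently small $c_0$ completes the proof. ∎

### B.4 Proposition 4.4

*In polar coordinates, one update is a small step along a perturbation of $V$. We find an invariant region that contains a storage ball and exactly one fixed point.*

Parametrize queries by $x=n^{-1/2}(\rho_je^{i\varepsilon\ell z_j})_{j}$, with $\rho_j=1+\lambda_j/J$. Let
$$\mathcal D=\{(z,\lambda):z\in Z,\ |\lambda|_\infty\le r^{-3}\}.$$
We have $|\xi_u-x|^2=\frac1n\sum_j[(1-\rho_j)^2+\rho_j\varepsilon^2\chi(u_j-\ell z_j)]$. So (2.1) becomes
$$p_u=A'f_0'(g(u)),\qquad A'=\Gamma(\gamma+1)A(\varepsilon^2/n)^\gamma\asymp r^{-n-2\gamma}.$$
The value $s=s(z,\lambda)$ in $g$ is the unique solution of $A'\partial_s\Phi=1$, where
$$\Phi(z,\lambda,s)=\Lambda_{f_0}(z-ae_1,\lambda,s)+\Lambda_{f_0}(z+ae_1,\lambda,s).$$
We apply Lemma 4.1 with $K=6a$.

**Step 1: The threshold.** Let $E(t)=\sum_{u\in\mathbb Z^n\pm\ell ae_1}(t-|u|^2)_+^\gamma$. Termwise, $E(t+\delta)\ge(1+\delta/t)^\gamma E(t)$ for $\delta\ge0$.

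At $z=\lambda=0$ and $t=J+s\le2J$, the sum $\sum_ug(u)_+^\gamma$ lies between $E(t)$ and $E(t+C\varepsilon^2r^4)$. Also $\varepsilon/\varepsilon_*=1+O(\varepsilon)$. Comparison with (4.1) gives
$$s(0,0)=t_*+O(\varepsilon r^2)=t_*+O(r^{-3}).$$

On $\mathcal D\times\{|s-t_*|\le1/r\}$ we have
$$\partial_s^2\Phi\ge cr^{n+2\gamma-2},\qquad|\nabla_\lambda\partial_s\Phi|\le Cr^{n+2\gamma-2},\qquad|\nabla_z\partial_s\Phi|\le Cr^{n-2}.$$
The first bound counts the points with $|u|\le r/2$. The second counts all $O(r^n)$ active points. The third is Lemma 4.1.

Therefore $s(z,\lambda)$ stays within $o(1/r)$ of $t_*$ on $\mathcal D$. It is $O(r^{-2\gamma})$-Lipschitz in $z$ and $O(1)$-Lipschitz in $\lambda$.

**Step 2: The update.** Put $F(z,\lambda)=(K_0r^{n-2})^{-1}(\nabla_z\Phi)(z,\lambda,s(z,\lambda))$. By Lemma 4.1, Step 1 and the choice of $C_1$, for large $J$:
$$F-V\text{ is }(c_0/4)\text{-Lipschitz in }z,\qquad F\text{ is }O(1)\text{-Lipschitz in }\lambda. \tag{B.7}$$
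By reflection symmetry, $F_j$ and $V_j$ both vanish at $z_j=0$. Thus
$$|F_j-V_j|\le(c_0/4)|z_j|,\qquad|F_j|\le C|z_j|. \tag{B.8}$$

Write $\mathcal T(x)_j=n^{-1/2}e^{i\varepsilon\ell z_j}(\mathcal R_j+i\mathcal I_j)$. Then
$$\mathcal R_j=1-\frac{\varepsilon^2}2\sum_up_u\chi(u_j-\ell z_j),\qquad \mathcal I_j=\frac\varepsilon2\sum_up_u\chi'(u_j-\ell z_j)=\frac{\varepsilon\ell\kappa}{\rho_j}F_j,$$
where $\kappa=A'K_0r^{n-2}/(2\ell^2)\asymp r^{-2\gamma}$. In particular $\mathcal R_j=1+O(\varepsilon^2r^2)$. The next iterate has coordinates
$$z_j^+=z_j+\frac{\arctan(\mathcal I_j/\mathcal R_j)}{\varepsilon\ell}=z_j+\kappa(1+o(1))F_j,\qquad \lambda_j^+=J\big(|\mathcal R_j+i\mathcal I_j|-1\big)=O(\varepsilon^2r^4). \tag{B.9}$$

The derivatives of $\sum_up_u\chi(u_j-\ell z_j)$ in $(z,\lambda,s)$ are $O\big(1+A'r^2\sum_uf_0''(g(u))\big)=O(1)$. Hence
$$J\mathcal R_j\text{ is }o(1)\text{-Lipschitz in }(z,\lambda). \tag{B.10}$$

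**Step 3: Invariance.** Let $\mathcal D^+=\mathcal D\cap\{z_1>0\}$. For large $J$, Lemma 4.3(1), (B.8) and (B.9) give the following on $\mathcal D^+$:

- $|z_j^+|\le(1-\kappa c_0/4)|z_j|$ for $j\ge2$;
- $z_1/2\le z_1^+\le z_1+o(1)$, and $z_1^+<z_1$ when $z_1\ge2a$;
- $|\lambda^+|_\infty\le r^{-3}$.

So $\mathcal D^+$ is invariant, and $z_\perp\to0$ along each of its orbits.

By Lemma 4.3(2), $\partial_1V_1(0)\ge c_0$. By continuity and (B.8), there is $\delta>0$ such that $F_1>0$ whenever $|z|<\delta$ and $z_1>0$. Once $|z_\perp|<\delta/2$, the coordinate $z_1$ therefore increases whenever it is below $\delta/2$, and it never drops by more than half. So $z_1$ stays bounded away from zero. All limit points of the orbit lie in $\mathcal D^+$, and they are fixed points by Section 2.

**Step 4: Uniqueness.** A fixed point in $\mathcal D^+$ has $F=0$ and $\rho_j=\mathcal R_j$. Lemma 4.3 and (B.8) force $z_\perp=0$ and $|z_1-a|\le b$.

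Consider two such points, with differences $\Delta z_1$ and $\Delta\lambda$. By (B.10),
$$|\Delta\lambda|\le o(1)\,(|\Delta z_1|+|\Delta\lambda|).$$
By (B.7) and $v'\le-c_0$,
$$(3c_0/4)|\Delta z_1|\le C|\Delta\lambda|.$$
Hence the two points coincide. Every orbit in $\mathcal D^+$ converges to one fixed point $x^\star$.

**Step 5: Storage.** The closest pairs of patterns are the twins $u\pm\ell ae_1$, so $R=n^{-1/2}\sin(\varepsilon\ell a)$. Let $\xi$ be the pattern with index $\ell ae_1$, and suppose $|x-\xi|<R$.

The first coordinate of $\sqrt n\,x$ lies in the open disc about $e^{i\varepsilon\ell a}$ that is tangent to the real axis. Thus $0<z_1<2a$. Next, $\sum_{j\ge2}\sin^2(\varepsilon\ell z_j)<\sin^2(\varepsilon\ell a)$, which gives $|z_\perp|\le2a$. Also $|\lambda_j|\le J\varepsilon\ell a\le r^{-3}$. So the storage ball of $\xi$ lies in $\mathcal D^+$.

The fixed point lies in that ball, because
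$$|x^\star-\xi|\le n^{-1/2}\varepsilon\ell b+O(\varepsilon^2r^2)<R.$$
Rotations of the circles by multiples of $\varepsilon$, together with conjugation of the first coordinate, permute the patterns transitively and commute with $\mathcal T$. So the whole set is stored.

**Step 6: The gap.** Let $\gamma>1$. At $x^\star$, the matrix $DV$ is diagonal with entries in $[-C,-c_0]$. Since $F=0$ there, (B.7), (B.9) and (B.10) show that the linearized update satisfies
$$|\Delta z^+|\le(1-\kappa c_0/2)|\Delta z|+C\kappa|\Delta\lambda|,\qquad|\Delta\lambda^+|\le o(1)(|\Delta z|+|\Delta\lambda|).$$
It therefore contracts the norm $|\Delta z|+(2C+2)\kappa|\Delta\lambda|$ by the factor $1-\kappa c_0/4$. This bounds the spectral radius of $D\mathcal T(x^\star)$. That matrix is symmetric, so the same bound holds for its norm. ∎

### B.5 Theorem 3.2 and Proposition 3.3

*We work where the bandwidth is smallest. If $R$ is much smaller than the squared bandwidth, then $\mathcal T$ contracts between two distinct fixed points, which is impossible.*

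Let $\gamma>1$ and $k=d-1$. In this section and the next, constants depend only on $\alpha$ and $d$. For a stored set, define
$$h_0=\min_\mu h(x_\mu),\qquad N=\frac1{Ah_0^{2\gamma}}.$$
Let $x_\circ$ be a fixed point attaining the minimum. Every weight at $x_\circ$ is at most $1/N$.

We use two standard volume bounds for $2R$-separated subsets of the sphere. First, $M\le CR^{-k}$. Second, a ball of radius $\varrho\ge R$ contains at most $C(\varrho/R)^k$ patterns.

**Lemma B.1.** The function $h$ is $1$-Lipschitz. If $R\le h_0/8$, then any ball of radius $Kh_0$ contains at most $C_KN$ patterns.

*Proof.* Let $|x-x'|=\delta$ and $|\xi-x|\le h(x)$. Then
$$(h(x)+\delta)^2-|\xi-x'|^2\ge h(x)^2-|\xi-x|^2.$$
Normalization gives $h(x')\le h(x)+\delta$.

A ball of radius $h_0/8$ containing $\xi_\nu$ lies within $h_0/2$ of $x_\nu$. Every pattern in that ball has weight at least $(3/4)^\gamma/N$ at $x_\nu$. So the ball holds at most $(4/3)^\gamma N$ patterns. A covering argument finishes the proof. ∎

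*Proof of Theorem 3.2.* Each $x_\mu$ is a fixed point with $|x_\mu|>1-R$. Hence
$$\sum_\iota p_\iota(x_\mu)|\xi_\iota-x_\mu|^2=1-|x_\mu|^2<2R. \tag{B.11}$$
By Markov's inequality, the patterns within $2\sqrt R$ of $x_\circ$ carry weight greater than $1/2$. There are more than $N/2$ of them, so
$$N\le CR^{-k/2}. \tag{B.12}$$

We claim that $R\ge\delta h_0^2$ for a small constant $\delta$. Suppose not. Then $R\le\sqrt R<\sqrt\delta\,h_0$, and Lemma B.1 applies.

We first find $\mu\ne\nu$ with $h(x_\mu)\le2h_0$ and $|x_\mu-x_\nu|\le4\sqrt R$.

- If $N\ge2$, take $x_\mu=x_\circ$, and let $\xi_\nu$ be another pattern within $2\sqrt R$ of $x_\circ$.
- If $N<2$, take a closest pair. Then $p_\mu(x_\mu)\le1$ gives $h(x_\mu)^2\le R^2+N^{1/\gamma}h_0^2\le3h_0^2$.

Let $y$ lie on the segment from $x_\mu$ to $x_\nu$. Put $g_\iota(y)=(h(y)^2-|\xi_\iota-y|^2)_+$. Let $I$ index the patterns within $3h_0$ of $x_\mu$. By Lemma B.1, for small $\delta$ the set $I$ contains every pattern active at $y$. Moreover $|I|\le CN$, and $g_\iota(y)\le g_\iota(x_\mu)+Ch_0\sqrt R$ for $\iota\in I$.

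Differentiating (2.1) and its normalization gives
$$D\mathcal T(y)=2\gamma A\sum_\iota g_\iota(y)^{\gamma-1}(\xi_\iota-\bar\xi)(\xi_\iota-\bar\xi)^{\mathsf T},$$
where $\bar\xi$ is the mean of the patterns under the weights $g_\iota(y)^{\gamma-1}$. The mean minimizes the weighted squared distance, so taking the trace gives
$$\|D\mathcal T(y)\|\le CA\sum_{\iota\in I}g_\iota(x_\mu)^{\gamma-1}|\xi_\iota-x_\mu|^2+CAN(h_0\sqrt R)^{\gamma-1}h_0^2.$$
By Hölder's inequality and (B.11), the first term is at most $C(2R)^{1-1/\gamma}(ANh_0^2)^{1/\gamma}$. Since $AN=h_0^{-2\gamma}$, we obtain
$$\|D\mathcal T(y)\|\le C(R/h_0^2)^{1-1/\gamma}+C(R/h_0^2)^{(\gamma-1)/2}.$$
For small $\delta$ this is at most $1/2$. That forces $x_\mu=x_\nu$, which contradicts the disjointness of $S_\mu$ and $S_\nu$. The claim follows.

Combining the claim with (B.12) gives
$$R\ge\delta(AN)^{-1/\gamma}\ge c\beta^{-1}R^{k/(2\gamma)}.$$
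Since $k<2\gamma$, we conclude that $M\le CR^{-k}\le C\beta^{k/(1-k/(2\gamma))}$. ∎

*Proof of Proposition 3.3.* Identity (B.11) also holds for softmax. On the unit ball, which contains all fixed points, every weight lies between $e^{-2\beta}/M$ and $e^{2\beta}/M$. The Jacobian is $\beta$ times the weighted covariance of the patterns. So for $|y|\le1$,
$$\|D\mathcal T(y)\|\le\beta\sum_\iota p_\iota(y)|\xi_\iota-x_\mu|^2\le2\beta e^{4\beta}R.$$
Two distinct fixed points require $2\beta e^{4\beta}R\ge1$. The volume bound $M\le(1+1/R)^d$ completes the proof. ∎

### B.6 Theorem 3.4(a)

*We bound $N$ by counting nondegenerate critical points of a rescaled potential.* We keep the notation of Appendix B.5.

Suppose first that $R>h_0/8$. Then at most $C$ patterns are active at $x_\circ$, so $N\le C$. Thus $R\ge c(AN)^{-1/(2\gamma)}\ge c\beta^{-1/2}$, and $M\le C\beta^{k/2}$. From now on assume $R\le h_0/8$.

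**Step 1: Rescaling.** Put $u_\iota=(\xi_\iota-x_\circ)/h_0$. For $(y,s)\in\mathbb R^{d+1}$, define
$$\Phi(y,s)=\frac1{(\gamma+1)N}\sum_\iota(s-|u_\iota-y|^2)_+^{\gamma+1}-s,\qquad F=\nabla\Phi.$$
Let $m=\lceil\gamma\rceil-1\ge1$. By Lemma B.1, only $O(N)$ terms are nonzero on $[-20,20]^{d+1}$. On that box, the derivatives of $F$ up to order $m$ are therefore bounded by $C$. Those of order $m$ are $(\gamma-m)$-Hölder with constant $C$. In particular, $DF$ is $\theta$-Hölder for $\theta=\min\{1,\gamma-1\}$.

With $x=x_\circ+h_0y$, the equation $\partial_s\Phi=0$ says that $s=h(x)^2/h_0^2$. On this graph, $\nabla_y\Phi=2(\mathcal T(x)-x)/h_0$.

At least $N$ patterns are active at $x_\circ$. Their fixed points are distinct and lie within $9h_0/8$ of $x_\circ$. So they give at least $N$ zeros of $F$ with $|y|\le2$ and $0<s\le9$. Call these zeros *good*.

At a good zero, $\partial_s^2\Phi\ge\gamma/s\ge1/9$. The Schur complement of this entry in $DF$ is $2(D\mathcal T-I)$. The gap assumption and block inversion give $\|DF^{-1}\|\le C/\eta$ there.

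**Step 2: Counting.** For a small constant $c_1$, set
$$\varrho=(c_1\eta)^{1/\theta},\qquad \delta=(c_1\eta)^{(1+1/\theta)/\gamma}=(c_1\eta)^{\sigma_\alpha}.$$
Then $\delta^\gamma=c_1\eta\varrho$. Since $1+\theta\le\gamma$, we have $\delta\ge\varrho$, and hence $\delta^{\gamma-1}\le c_1\eta$.

Cover $[-10,10]^{d+1}$ by $O(\delta^{-d-1})$ cubes of side $\delta$. In one cube, let $P$ be the degree-$m$ Taylor polynomial of $F$ at the center. Let $W_0$ be a good zero in this cube. Then $|P(W_0)|\le Cc_1\eta\varrho$. On the closed ball $B(W_0,\varrho)$,
$$\|DF-DF(W_0)\|+\|DP-DF(W_0)\|\le C(\varrho^\theta+\delta^{\gamma-1})\le Cc_1\eta.$$

For small $c_1$, this has two consequences.

- The map $F$ is injective on the ball. So distinct good zeros are more than $\varrho$ apart.
- The map $W\mapsto W-DF(W_0)^{-1}P(W)$ is a $\frac12$-contraction of the ball that moves $W_0$ by at most $\varrho/4$. So $P$ has a nondegenerate zero within $\varrho/2$ of $W_0$.

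Distinct good zeros in the cube thus give distinct nondegenerate zeros of $P$. By Bézout's theorem, $d+1$ polynomials of degree at most $m$ in $d+1$ variables have at most $m^{d+1}$ nondegenerate common zeros. Summing over the cubes gives
$$N\le C\eta^{-\sigma_\alpha(d+1)}.$$

**Step 3: Covering the sphere.** The sphere is covered by $C(1+h_0^{-k})$ balls of radius $h_0$. Each contains at most $CN$ patterns, by Lemma B.1. Since $h_0^{-1}=(AN)^{1/(2\gamma)}$,
$$M\le CN\big(1+\beta^{k/2}N^{k/(2\gamma)}\big)\le C(1+\beta)^{k/2}\,\eta^{-\sigma_\alpha(d+1)(1+k/(2\gamma))}.\qquad∎$$
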